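# Bayesian Monte Carlo for General Targets: A Necessary and Sufficient Condition for the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Monte Carlo assigns optimal weights to $n$ samples from a target $\Pi$. For a Sobolev space of order $\alpha>d/2$ and a uniform target on $[0,1]^d$, its worst-case error has order $n^{-\alpha/d}$. We determine which other targets share this rate. Let $\pi$ be the density of the absolutely continuous part of $\Pi$. The rate holds if and only if $\pi^{2-2\alpha/d}$ is integrable over the support of $\Pi$, and for $\alpha\ne d$ this integral governs the rate constant. The only assumption on $\Pi$ is a weak cone condition on its support, needed when $\alpha>d$. The states may be independent or come from any Markov chain with a spectral gap. We also obtain the order of posterior contraction, a sharp deviation bound valid for all targets, and the exact order of the error for a Gaussian target.

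## 1 Introduction

This paper characterises the targets for which Bayesian Monte Carlo (BMC; Rasmussen and Ghahramani, 2002) and its Markov chain version (BMCMC) converge at the optimal Sobolev rate.

**Context** Theorem 1 of Briol et al. (2015) bounds the worst-case error of BMC by $O_P(n^{-\alpha/d+\epsilon})$, for integer $\alpha$ and a uniform target on the cube. Briol et al. (2019) extended this to a class of reversible chains whose target density is bounded away from zero. Ehler et al. (2019) reduced the loss to a logarithm on closed manifolds. Krieg and Sonnleitner (2024) removed it for independent uniform states, by measuring the average size of the holes in a point set instead of the largest; see also Krieg et al. (2022) and Mahsereci and Karvonen (2026, Thm. 5.7).

Less is known when the density can vanish or fails to exist. The closest work is that of Bandoni et al. (2026). For integer $\alpha$ and independent states with density $p$, they bound the squared error by a multiple of $(n/\log n)^{-2\alpha/d}\int\pi^2p^{-2\alpha/d}$. They assume a doubling condition and convergence of certain cell averages, and do not derive a lower bound in terms of this integral. With $p=\pi$ it is the integral studied here. Similar integrals are classical in quantisation (Graf and Luschgy, 2000).

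For independent states from an arbitrary target, the spectral bounds of Chatalic et al. (2022) give the slower exponent $1-d/(4\alpha)$, up to logarithms. Faster rates are available if one samples from a different, kernel-dependent distribution (Bach, 2017; Neumayer et al., 2026). Kohler and Krzyżak (2013) found that an irregular design distribution can impose a barrier at $1/n$ in the interpolation of Hölder functions.

**Novel Contributions** Write $e_n$ for the worst-case error, which is also the posterior standard deviation. The main result, Theorem 1, is that

$$e_n=O_P(n^{-\alpha/d})\quad\Longleftrightarrow\quad J:=\int_{\operatorname{supp}\Pi}\pi(x)^{2-2\alpha/d}\,dx<\infty .$$

For $\alpha\neq d$, the quantity $\limsup_n n^{2\alpha/d}\,\mathbb E e_n^2$ lies between two constant multiples of $J$. The order $\alpha>d/2$ is any real number. The target may have a singular part, and $\pi$ need not be bounded, positive, continuous or doubling. The independent uniform case recovers the known result of Krieg and Sonnleitner.

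Two further results use the same method. Theorem 2 is a deviation bound for BMCMC that is uniform over targets. Theorem 3 gives the exact order for a Gaussian target, including logarithms.

**Outline** Sec. 2 fixes the setting. Sec. 3 presents the proof techniques and the main results. Sec. 4 treats particular targets, and Sec. 5 lists open questions. Longer proofs are in Appendix A.

## 2 Background

### 2.1 Set-up and Notation

Let $\mathcal X$ be $[0,1]^d$ or $\mathbb R^d$. For functions on $\mathbb R^d$ put $\|f\|_s^2=\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$, so that $\|\cdot\|_0$ is the $L^2$ norm. Fix a real $\alpha>d/2$. The space $\mathcal H_\alpha$ consists of the restrictions to $\mathcal X$ of continuous functions with $\|f\|_\alpha<\infty$, and carries the quotient norm. We assume that

**(A1)** the reproducing kernel Hilbert space $\mathcal H$ of the prior covariance is norm-equivalent to $\mathcal H_\alpha$.

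Let $\Pi$ be a Borel probability measure on $\mathcal X$, with support $\Sigma$. Let $\pi$ be the Lebesgue density of its absolutely continuous part. Set

$$\beta=\frac{2\alpha}{d}-1>0,\qquad J=\int_\Sigma\pi^{1-\beta}dx,\qquad J_+=\int_{\{\pi>0\}}\pi^{1-\beta}dx,$$

where $0^0=1$ and negative powers of $0$ are infinite. The threshold $\alpha=d$ corresponds to $\beta=1$.

For $j\ge0$, let $\mathcal Q_j$ be the half-open dyadic cubes in $\mathbb R^d$ of side $2^{-j}$, called cubes of level $j$. Write $Q_j(x)$ for the one containing $x$, $3Q$ for the concentric triple of $Q$, and $|Q|$ for its volume. Sums over $Q$ run over all levels $j\ge0$. When $\alpha>d$, Theorem 1 requires that

**(A2)** for some integer $a\ge1$, whenever $Q\in\mathcal Q_j$ meets $\Sigma$, the set $3Q\cap\Sigma$ contains a cube of level $j+a$.

This holds if $\Sigma=[0,1]^d$, or if $\Sigma$ is the closure of a domain with an interior cone condition. Wherever (A2) is not assumed, set $a=1$.

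### 2.2 Bayesian Quadrature

For a finite set $X\subset\mathcal X$, the Bayesian quadrature weights minimise the worst-case error over the unit ball of $\mathcal H$. By Hilbert space duality the minimum is

$$e(X)=\sup\{\Pi[f]:\ \|f\|_{\mathcal H}\le1,\ f|_X=0\}.$$

The posterior for $\Pi[f]$ is Gaussian with variance $e(X)^2$, and its mean is within $\|f\|_{\mathcal H}\,e(X)$ of the true integral (Briol et al., 2015, Sec. 2). Define $\bar e(X)\ge e(X)$ by the same supremum with $\Pi[|f|]$ in place of $\Pi[f]$.

### 2.3 Monte Carlo and Markov Chain States

Let $X_n$ be the set of distinct values among random states $x_1,\dots,x_n$, and put $e_n=e(X_n)$. Write $\mathbb P_X,\mathbb E_X$ for probability and expectation over the states. Our only assumption on the sampler is that

**(A3)** there are $K\ge1$ and $\gamma\in(0,1]$ such that, for all $n$ and all Borel sets $A$,
$$1-Kn\Pi(A)\le\mathbb P_X[X_n\cap A=\emptyset]\le Ke^{-\gamma n\Pi(A)}.$$

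Independent sampling satisfies (A3) with $K=\gamma=1$. Markov chains are covered by a standard hitting estimate that goes back to Ajtai et al. (1987).

**Proposition 1.** *Let $P$ be a $\Pi$-invariant Markov kernel whose norm on the mean-zero functions in $L^2(\Pi)$ is at most $1-\gamma$. If the law of $x_1$ is at most $K\Pi$, then (A3) holds.*

*Proof.* The law of the chain is at most $K$ times the stationary law, so a union bound gives the left inequality. For the right one, write $P=\gamma P_0+(1-\gamma)P_1$, where $P_0$ projects onto constants and $\|P_1\|\le1$. With $B=A^c$ this gives $\|1_BP1_B\|\le1-\gamma\Pi(A)$. The stationary chain therefore avoids $A$ with probability
$$\langle1_B,(1_BP1_B)^{n-1}1_B\rangle\le(1-\gamma\Pi(A))^n.\qquad\square$$

Reversible geometrically ergodic chains have such a gap (Roberts and Rosenthal, 1997).

Unless stated otherwise, positive constants $c,C$ depend only on $d$, $\alpha$ and the constants in (A1)–(A3). They have no other dependence on $\Pi$.

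## 3 Methods

### 3.1 Proof Techniques for Consistency and Contraction

A general target can concentrate near a curve, so nearby states need not determine even a linear function. We therefore replace the fill distance by the $\Pi$-mass of the points at which the states fail to control polynomials.

Let $\mathcal P$ be the polynomials of degree at most $\lfloor\alpha\rfloor$, and let $N=\dim\mathcal P$. Take $Q\in\mathcal Q_j$ and a cube $R\subset3Q$ of level $j+a$. By scaling and equivalence of norms on $\mathcal P$,
$$\sup_R|\nabla p|\le C2^{j}\sup_R|p|,\qquad \sup_{3Q}|p|\le C\sup_R|p|.$$
Hence there are an integer $b\geq 1$ and a number $\Lambda\ge2^N$, depending only on $d,\alpha,a$, with the following property. If $X$ meets every subcube of $R$ of level $j+a+b$, then each $x\in Q$ satisfies

$$|p(x)|\le\Lambda\max_{y\in X\cap3Q}|p(y)|\qquad\text{for all }p\in\mathcal P.\tag{1}$$

An empty maximum is zero. For general $X$, call $x\in Q$ *resolved in $Q$* if (1) holds, and let $u_Q$ be the $\Pi$-mass of the unresolved points of $Q$. It suffices to check (1) for countably many $p$, so $u_Q$ is a measurable function of the states.

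**Lemma 1** (Multiscale bounds). *Under (A1), every finite $X\subset\mathcal X$ satisfies*
$$c\sum_{Q:\,3Q\cap X=\emptyset}|Q|^\beta\,\Pi(Q)^2\ \le\ e(X)^2\ \le\ \bar e(X)^2\ \le\ C\sum_Q|Q|^\beta u_Q^2 .$$

The sums resemble the dyadic energies of Hedberg and Wolff (1983). The next lemma bounds $u_Q$ for an arbitrary measure. It asks only that the states hit a bounded number of non-random sets, which is why neither independence nor a logarithmic factor is needed.

**Lemma 2** (Test sets). *Let $\mu$ be a finite measure on a measurable space $S$, let $V$ be the span of $N$ real measurable functions, and let $\epsilon>0$. There are a set $Z$ with $\mu(Z)\le N\epsilon$ and at most $2^N-1$ sets $A_i$ with $\mu(A_i)\ge2^{-N}\epsilon$ such that every finite $Y\subset S$ meeting all the $A_i$ satisfies*
$$|p(x)|\le(2^N-1)\max_Y|p|\qquad(p\in V,\ x\in S\setminus Z).$$

For $Q\in\mathcal Q_j$ put $m_Q=\max_R\min_T\Pi(T)$. Here $R\subset3Q$ ranges over cubes of level $j+a$, and $T\subset R$ over cubes of level $j+a+b$. With $\kappa=\gamma/(3^d2^{N+1}N)$, define

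$$B_n=\sum_Q|Q|^\beta\min\{\Pi(Q),1/n\}^2e^{-\kappa nm_Q},\qquad W(\eta)=\sum_{Q:\,\Pi(3Q)\le\eta}|Q|^\beta\,\Pi(Q)^2 .$$

The function $W$ is non-decreasing and is bounded by $\sum_j2^{-jd\beta}$.

**Lemma 3** (Random states). *Assume (A1) and (A3). For $0<\delta<1$ and $t\ge1$:*

1. $\mathbb P_X[e_n^2\ge c\,W(\delta/(2Kn))]\ge1-\delta$;
2. $\mathbb E_X\bar e(X_n)^2\le CB_n$;
3. $\mathbb P_X[e_n>C(\sqrt{B_n}+t/n)]\le Ke^{-t}$.

It remains to estimate the two deterministic sums.

**Lemma 4** (Upper sum).

1. *If $\beta<1$ and $H:=\sum_{U\in\mathcal Q_0}\Pi(U)^{1-\beta}<\infty$, then $n^{1+\beta}B_n\le CH$ and $\limsup_n n^{1+\beta}B_n\le CJ$.*
2. *If $\beta\ge1$ and $\mathcal X=[0,1]^d$, then $B_n\le Cn^{-2}$.*
3. *If $\beta>1$ and (A2) holds, then $n^{1+\beta}B_n\le CJ$.*

**Lemma 5** (Lower sum). *For every $\Pi$:*

1. $\liminf_{\eta\downarrow0}\eta^{-1-\beta}W(\eta)\ge cJ_+$.
2. *If $\beta>1$ and $\sup_{\eta>0}\eta^{-1-\beta}W(\eta)<\infty$, then $\pi>0$ Lebesgue-almost everywhere on $\Sigma$.*

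### 3.2 Theoretical Results

#### 3.2.1 The Optimal Rate

**Theorem 1** (B(MC)MC in $\mathcal H_\alpha$). *Let $\Pi$ be a Borel probability measure on $\mathcal X=[0,1]^d$. Assume (A1) and (A3), and if $\alpha>d$ also (A2). Then*
$$e_n=O_P(n^{-\alpha/d})\quad\text{if and only if}\quad J<\infty .$$
*If $\alpha\ne d$, then, with values in $[0,\infty]$,*
$$cJ\ \le\ \limsup_{n\to\infty}\,n^{2\alpha/d}\,\mathbb E_Xe_n^2\ \le\ CJ.\tag{2}$$
*For $\alpha>d$ the upper bound holds at every $n$. For every $\alpha$, the lower limit is at least $cJ_+$.*

*Proof.* Recall that $2\alpha/d=1+\beta$. Lemma 3(1) with $\delta=1/2$ and Lemma 5(1) give the bound on the lower limit. Lemmas 3(2) and 4 give the upper bounds, and also $\mathbb E_Xe_n^2\le Cn^{-2}$ when $\alpha=d$.

If $\alpha\le d$, Hölder's inequality gives $J\le1$, and the rate holds by the bounds just obtained. If $\alpha<d$, then also $J=J_+$, which proves (2).

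Let $\alpha>d$. Sufficiency follows from the upper bound. Conversely, suppose $e_n=O_P(n^{-\alpha/d})$. Choose $A$ such that $\mathbb P_X[e_n^2>An^{-1-\beta}]<1/2$ for all $n$. Lemma 3(1) then forces
$$c\,W(1/(4Kn))\le An^{-1-\beta}\qquad\text{for all }n.$$
Since $W$ is monotone and bounded, $\sup_\eta\eta^{-1-\beta}W(\eta)<\infty$. The two parts of Lemma 5 give $J=J_+<\infty$.

In particular, if the upper limit in (2) is finite, then $J=J_+$ and the lower bound in (2) follows. If it is infinite, that bound is trivial. $\square$

**Remark 1.** For $\alpha\le d$, every target on the cube attains the rate. For $\alpha<d$, the error is $o_P(n^{-\alpha/d})$ exactly when $\Pi$ is singular, and the proof of (2) also applies on $\mathbb R^d$ whenever $H<\infty$.

**Remark 2.** Adding states cannot increase $e(X)$. By discarding an initial segment, the $O_P$ upper bound extends to any starting point from which the chain of Proposition 1 converges in total variation.

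Let $\mathbb P[I_D^c\mid\mathcal D]$ denote the posterior mass at distance at least $D>0$ from the true integral.

**Corollary 1** (Contraction). *In the setting of Theorem 1, let $f\in\mathcal H$ and put $Z_n=-n^{-2\alpha/d}\log\mathbb P[I_D^c\mid\mathcal D]$. If $J<\infty$ and $\Pi$ is not singular, then $Z_n$ and $1/Z_n$ are both $O_P(1)$. If $J=\infty$, then $1/Z_n$ is not $O_P(1)$.*

*Proof.* With $\Phi$ the standard normal distribution function,
$$\Phi(-D/e_n)\le\mathbb P[I_D^c\mid\mathcal D]\le2\Phi(\|f\|_{\mathcal H}-D/e_n).$$
In the first case $J_+>0$. Theorem 1 and Lemmas 3(1) and 5(1) show that $n^{\alpha/d}e_n$ and its reciprocal are $O_P(1)$. The claim follows from $-\log\Phi(-z)\sim z^2/2$. In the second case, if $1/Z_n$ were $O_P(1)$, the left inequality would give $e_n=O_P(n^{-\alpha/d})$, contradicting Theorem 1. $\square$

#### 3.2.2 A Bound for All Targets

**Theorem 2** (Deviations). *Let $\mathcal X=[0,1]^d$ and assume (A1) and (A3). For every $\Pi$, $n\geq1$ and $t\ge1$,*
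$$\mathbb P_X\big[e_n>C(n^{-\alpha/d}+t/n)\big]\le Ke^{-t}.$$
*Conversely, for $1\le t\le n$ there is a target for which independent states give $e_n\ge c(n^{-\alpha/d}+t/n)$ with probability at least $e^{-t}$.*

*Proof.* The upper bound combines Lemma 3(3) with Lemma 4(1) and 4(2).

For the converse it suffices to match each term separately. For the uniform target, take the first level with $2^{jd}\ge2\cdot3^dn$. At least half of its cubes in $[0,1)^d$ have an empty triple, so Lemma 1 gives $e_n\ge cn^{-\alpha/d}$.

Next let $\Pi$ have two atoms at opposite corners, one of mass $t/(2n)$. That atom is missed with probability $(1-t/(2n))^n\ge e^{-t}$. On this event Lemma 1 gives $e_n\ge ct/n$. $\square$

## 4 Applications

### 4.1 Vanishing Densities

Let $\pi(x)\propto x_1^s$ on the cube, where $s>0$ and $x_1$ now denotes the first coordinate. By Theorem 1, the optimal rate holds exactly when $\alpha<d+d/(2s)$. For the density $2x$ on $[0,1]$, it holds for $\alpha<3/2$ and fails for $\alpha\ge3/2$.

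The rate can always be restored by a change of sampler. Let $\Gamma$ be the average of $\Pi$ and the uniform distribution, and let the states satisfy (A3) for $\Gamma$. Since $\Pi[|f|]\le2\Gamma[|f|]$, Lemmas 3(2) and 4 applied to $\Gamma$ give $\mathbb E_Xe_n^2\le Cn^{-2\alpha/d}$ for every $\Pi$ on the cube and every $\alpha>d/2$.

**Remark 3.** Assumption (A2) cannot be dropped from Theorem 1. Let $\Pi$ be uniform on the cusp $\{0\le x_2\le x_1^3\le1\}\subset\mathbb R^2$, so that $J<\infty$. For $Q=[0,\ell)^2$ we have $\Pi(Q)\asymp\Pi(3Q)\asymp\ell^4$. Hence $W(\eta)\ge c\eta^{2+\beta/2}$ for small $\eta$, and the rate fails when $\alpha>3$.

### 4.2 Gaussian Targets

For a Gaussian target, $J=\infty$ once $\alpha\ge d$. The bounds of Lemma 3 still match.

**Theorem 3** (Gaussian target). *Let $\mathcal X=\mathbb R^d$ and $\Pi=N(0,I)$, and assume (A1) and (A3). As $n\to\infty$,*
$$\mathbb E_Xe_n^2\asymp\begin{cases}n^{-2\alpha/d},&\alpha<d,\\ n^{-2}(\log n)^{d/2},&\alpha=d,\\ n^{-2}(\log n)^{3d/2-1-\alpha},&\alpha>d.\end{cases}$$

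Smoothness beyond $\alpha=d$ thus gains only powers of $\log n$.

## 5 Conclusion

Once the support is regular, one integral decides whether B(MC)MC attains the rate $n^{-\alpha/d}$. The criterion is the same for independent states and for chains with a spectral gap. Some questions are not settled here.

**Theory**

- For $\alpha>d$ and supports violating (A2), the proof shows that $J<\infty$ remains necessary, and Remark 3 shows that it is not sufficient. A full criterion must involve the geometry of the support.
- At $\alpha=d$ the rate always holds on the cube, but we have not determined how its constant depends on $\Pi$.

**Methodology**

- The analysis assumes exact kernel means and exact function values. Errors in either require separate treatment.

## A Proof of Theoretical Results

### Proof of Lemma 1

*Local approximation.* Put $E_Q(f)=\min_{p\in\mathcal P}\sup_{3Q}|f-p|$. We first prove the following version of a classical oscillation estimate (cf. Dorronsoro, 1985):

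$$\sum_{U\in\mathcal Q_0}\sup_U|f|^2+\sum_Q|Q|^{-\beta}E_Q(f)^2\le C\|f\|_\alpha^2.\tag{3}$$

If $\hat g$ is supported in $\{|\xi|\le2^i\}$ with $i\geq0$, then

$$\sum_{Q\in\mathcal Q_j}\sup_{3Q}|g|^2\le C2^{d\max(i,j)}\|g\|_0^2.\tag{4}$$

For $j\ge i$, this follows by summing the scaled Sobolev inequality
$$\sup_{3Q}|g|^2\le C2^{jd}\sum_{|k|\le d}2^{-2j|k|}\int_{3Q}|\partial^kg|^2$$
and using $\|\partial^kg\|_0\le C2^{i|k|}\|g\|_0$. For $j<i$, cover each $3Q$ by cubes of level $i$. Each of these is used $3^d$ times.

Write $f=\sum_{i\ge0}f_i$, where $\hat f_0$ is the restriction of $\hat f$ to $|\xi|<1$ and $\hat f_i$ its restriction to $2^{i-1}\le|\xi|<2^i$. The series converges uniformly. The numbers $\omega_i=2^{i\alpha}\|f_i\|_0$ satisfy $\sum\omega_i^2\le C\|f\|_\alpha^2$.

Set $\nu=\alpha-d/2$ and $r=\lfloor\alpha\rfloor+1$, and let $Q\in\mathcal Q_j$. For $i\ge j$ use $E_Q(f_i)\le\sup_{3Q}|f_i|$. For $i<j$ use Taylor's bound $E_Q(f_i)\le C2^{-jr}\max_{|k|=r}\sup_{3Q}|\partial^kf_i|$. Then (4) gives
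$$2^{j\nu}\Big(\sum_{Q\in\mathcal Q_j}E_Q(f)^2\Big)^{1/2}\le C\sum_{i\ge j}2^{-(i-j)\nu}\omega_i+C\sum_{i<j}2^{-(j-i)(r-\alpha)}\omega_i .$$
Since $|Q|^{-\beta}=2^{2j\nu}$, Young's convolution inequality bounds the second sum in (3). By (4), the first is at most $C(\sum_i2^{-i\nu}\omega_i)^2$. This proves (3).

*Upper bound.* Let $f|_X=0$ and $\|f\|_{\mathcal H}\le1$, and extend $f$ so that $\|f\|_\alpha\le C$. If $x$ is resolved in $Q$, then applying (1) to the best polynomial gives $|f(x)|\le(1+\Lambda)E_Q(f)$. In particular, $f(x)=0$ if $x$ is resolved in every $Q_j(x)$.

Otherwise let $Q$ be the first $Q_j(x)$ in which $x$ is unresolved. Then $|f(x)|\le w_Q$, where $w_Q=\sup_Q|f|$ at level $0$, and $w_Q=(1+\Lambda)E_{Q'}(f)$ at other levels, with $Q'$ the parent of $Q$. Thus $\Pi[|f|]\le\sum_Qw_Qu_Q$. By (3), $\sum_Q|Q|^{-\beta}w_Q^2\le C$, and Cauchy–Schwarz gives the bound.

*Lower bound.* Let $\varphi_Q$ be translates and dilates of one smooth non-negative function, with $\varphi_Q=1$ on $Q$ and support inside $3Q$. Take finitely many cubes with $3Q\cap X=\emptyset$. Summing over those of level $j$, put
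$$g_j=\sum|Q|^\beta\Pi(Q)\varphi_Q,\qquad \omega_j^2=\sum|Q|^\beta\Pi(Q)^2 .$$
Bounded overlap gives $\|g_j\|_s\le C_s2^{j(s-\alpha)}\omega_j$ for integers $s\ge0$. Hölder's inequality extends this to real $s\geq0$. For $i\le j$,
$$|\langle g_i,g_j\rangle_\alpha|\le\|g_i\|_{2\alpha}\|g_j\|_0\le C2^{-(j-i)\alpha}\omega_i\omega_j .$$
So $g=\sum g_j$ has $\|g\|_\alpha^2\le C\sum\omega_j^2$. It vanishes on $X$ and satisfies $\Pi[g]\ge\sum\omega_j^2$. Hence $e(X)^2\ge c\sum\omega_j^2$. Let the finite family increase to all cubes with an empty triple. $\square$

### Proof of Lemma 2

We use the theorem of Yao and Yao (1985), in the form given by Lehec (2009, Thm. 3 and Prop. 4). If a probability measure on $\mathbb R^m$ vanishes on hyperplanes, then $\mathbb R^m$ is the union of $2^m$ closed polyhedral cones with disjoint interiors and a common apex $z$, each of mass $2^{-m}$, such that every closed half-space containing $z$ contains one of the cones. By separation, $z$ lies in the convex hull of any set meeting all the cones.

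*Claim.* For every Borel probability measure $\rho$ on $\mathbb R^m$ there are a point $z$ and closed sets $F_1,\dots,F_{2^m}$, each of mass at least $2^{-m}$, such that $z\in\operatorname{conv}\{y_1,\dots,y_{2^m}\}$ whenever $y_i\in F_i$.

The case $m=0$ is trivial. Otherwise apply the theorem to $\rho_k=\rho*N(0,I/k)$, obtaining cones $C_i^k$ with apex $z_k$. By tightness, along a subsequence the restrictions $\rho_k|_{C_i^k}$ converge weakly to measures of mass $2^{-m}$ whose sum is $\rho$. Let $F_i$ be their supports. Each $y_i\in F_i$ is a limit of points $y_i^k\in C_i^k$, and $z_k\in\operatorname{conv}\{y_i^k\}$. One choice of the $y_i$ shows that $(z_k)$ is bounded. Any limit point $z$ then works for every choice. This proves the claim.

We now use induction on $N$, the case $N=0$ being trivial. Let $p_1,\dots,p_N$ span $V$, and put
$$t=\inf\{s\ge0:\mu(|p_1|>s)\le\epsilon\},\qquad S'=\{|p_1|\le t\}.$$
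Then $\mu(S\setminus S')\le\epsilon$. If $t=0$, apply the induction hypothesis on $S'$ to $p_2,\dots,p_N$, and add $S\setminus S'$ to the exceptional set.

If $t>0$, the set $T=\{|p_1|\ge t\}$ has mass at least $\epsilon$. Apply the claim to the normalised image of $\mu|_T$ under $\vartheta=(p_2,\dots,p_N)/p_1$. This gives a point $z=(z_2,\dots,z_N)$ and $2^{N-1}$ sets $A_i=\vartheta^{-1}(F_i)\subset T$, each of mass at least $2^{1-N}\epsilon$.

Suppose $Y$ contains points $y_i\in A_i$, and write $z=\sum_i\lambda_i\vartheta(y_i)$ as a convex combination. Decompose $p=\sum_lc_lp_l$ as
$$p=hp_1+q,\qquad h=c_1+\sum_{l\ge2}c_lz_l,\qquad q=\sum_{l\ge2}c_l(p_l-z_lp_1).$$
Then $h=\sum_i\lambda_ip(y_i)/p_1(y_i)$, so $|h|\le t^{-1}\max_Y|p|$. Therefore $|hp_1|\le\max_Y|p|$ on $S'$, and $|q|\le2\max_Y|p|$ on $Y\cap S'$.

The $N-1$ functions $p_l-z_lp_1$ do not depend on $Y$. Apply the induction hypothesis to them on $S'$, obtaining an exceptional set $Z'$ and at most $2^{N-1}-1$ further test sets. If $Y$ meets these as well, then for $x\in S'\setminus Z'$,
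$$|p(x)|\le\big(1+2(2^{N-1}-1)\big)\max_Y|p|=(2^N-1)\max_Y|p| .$$
Take $Z=Z'\cup(S\setminus S')$. $\square$

### Proof of Lemma 3

*Part 1.* Let $\eta=\delta/(2Kn)$. For each cube counted in $W(\eta)$, the triple contains a state with probability at most $\delta/2$. By Markov's inequality, the cubes with occupied triples carry more than half of $W(\eta)$ with probability at most $\delta$. Now apply Lemma 1.

*A joint tail bound.* Fix $Q$ and $s>0$, and suppose $u_Q>s$. Then $s<\Pi(Q)$, and two further things follow.

- By Lemma 2 with $S=Q$, $\mu=\Pi|_Q$, $V=\mathcal P$ and $\epsilon=s/N$, the states miss one of fewer than $2^N$ fixed sets of mass at least $2^{-N}s/N$.
- By the choice of $b$, they miss one of the $2^{bd}$ subcubes of a cube $R$ attaining $m_Q$. Each of these has mass at least $m_Q$.

Taking unions, the states miss one of at most $M=2^{N+bd}$ non-random subsets of $3Q$, each of mass at least $(s+m_Q)/(2^{N+1}N)$.

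Each point lies in $3^d$ triples of a given level. If one such subset is chosen for each of several cubes of that level, their union therefore has at least $3^{-d}$ times their total mass. By (A3) and a union bound, for every finite $\mathcal F\subset\mathcal Q_j$ and all $s_Q>0$,

$$\mathbb P_X[u_Q>s_Q\text{ for all }Q\in\mathcal F]\le K\prod_{Q\in\mathcal F}Me^{-\kappa n(s_Q+m_Q)}\,1\{s_Q<\Pi(Q)\}.\tag{5}$$

*Part 2.* Put $\theta=\kappa n/2$ and
$$v_Q=Me^{-\kappa nm_Q}\int_0^{\Pi(Q)}2se^{-\theta s}ds\le C\min\{\Pi(Q),1/n\}^2e^{-\kappa nm_Q}.$$
By (5), $\mathbb E_Xu_Q^2\le Kv_Q$. Lemma 1 gives the result.

*Part 3.* Let $U_j^2=\sum_{Q\in\mathcal Q_j}u_Q^2$ and $V_j=\sum_{Q\in\mathcal Q_j}v_Q$. Fix $j$ and set
$$T=\sqrt{V_j}+(t+j+1)/\theta,\qquad g(s)=\theta\min\{s^2/T,s\},\qquad G=e^g-1 .$$
Then $G(0)=0$ and $0\le G'(s)\le(2\theta s/T)e^{\theta s}$ almost everywhere. Integrating (5) against $\prod G'(s_Q)$ gives
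$$\mathbb E_X\prod_{Q\in\mathcal F}G(u_Q)\le K\prod_{Q\in\mathcal F}\frac{\theta v_Q}{T}.$$
Expanding $\prod(1+G(u_Q))$ and using monotone convergence,
$$\mathbb E_X\exp\Big(\sum_{Q\in\mathcal Q_j}g(u_Q)\Big)\le Ke^{\theta V_j/T}\le Ke^{\theta T}.$$

The map $y\mapsto g(\sqrt y)$ is concave and vanishes at $0$, so it is subadditive. Thus $\sum g(u_Q)\ge g(U_j)$. Since $g(2T)=2\theta T$, Markov's inequality gives
$$\mathbb P_X[U_j>2T]\le Ke^{-\theta T}\le Ke^{-t-j-1}.$$
Sum over $j$. Outside an event of probability at most $Ke^{-t}$, Lemma 1 yields
$$e_n^2\le C\sum_j2^{-jd\beta}\Big(V_j+\frac{(t+j+1)^2}{n^2}\Big)\le C\Big(B_n+\frac{t^2}{n^2}\Big).\qquad\square$$

### Proof of Lemma 4

For a measure $\mu$, write $\mathcal M\mu(x)=\sup_{j\ge0}2^{jd}\mu(Q_j(x))$. For a non-negative function, use the same notation with $\mu=g\,dx$.

*Part 1.* We have $n^{1+\beta}B_n\le\int F_n\,dx$, where
$$F_n(x)=n^{1+\beta}\sum_j2^{jd(1-\beta)}\min\{\Pi(Q_j(x)),1/n\}^2 .$$
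For $z\ge0$, summing two geometric series gives
$$n^{1+\beta}\sum_j2^{jd(1-\beta)}\min\{2^{-jd}z,1/n\}^2\le Cz^{1-\beta}.\tag{6}$$
Hence $F_n\le C(\mathcal M\Pi)^{1-\beta}$. On a cube $U\in\mathcal Q_0$, the weak maximal inequality reads $|U\cap\{\mathcal M\Pi>s\}|\le\min\{1,\Pi(U)/s\}$. It follows that $\int(\mathcal M\Pi)^{1-\beta}\le H/\beta$, which is the first claim.

For almost every $x$, $2^{jd}\Pi(Q_j(x))\to\pi(x)$. Any fixed number of levels contributes $O(n^{\beta-1})=o(1)$ to $F_n(x)$. Applying (6) to the remaining levels, with $z\downarrow\pi(x)$, gives $\limsup_nF_n(x)\le C\pi(x)^{1-\beta}$. The reverse Fatou lemma gives the second claim.

*Part 2.* Only cubes in $[0,2)^d$ contribute, and we consider only those. Put $\mu=n\Pi$. Since $|Q|^\beta\le|Q|$,
$$n^2B_n\le\sum_{\mu(Q)\le1}|Q|\mu(Q)^2+\sum_{\mu(Q)>1}|Q|e^{-\kappa nm_Q}.$$
The maximal cubes $R$ with $\mu(R)\le1$ are disjoint. The cubes $l$ levels below such an $R$ contribute at most $2^{-ld}|R|$. So the first sum is bounded.

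In the second sum, $nm_Q\ge\mu(T)$ for some cube $T\subset Q$ lying $a+b$ levels below $Q$, and $T$ determines $Q$. It suffices to bound $\sum|T|e^{-\kappa\mu(T)}$ over these $T$.

Because $\mu(Q_j(x))$ is non-increasing in $j$, a point lies in at most $a+b$ of these cubes with $\mu(T)\le1$. Their total volume is therefore bounded. For an integer $k\ge1$, consider the cubes with $k<\mu(T)\le k+1$. A maximal one contains at most one such cube at each level, since $2k\ge k+1$. Their total volume is therefore at most $2^{d+1}$. Summing against $e^{-\kappa k}$ completes the bound.

*Part 3.* Assume $J<\infty$. By (A2), each $Q$ with $\Pi(Q)>0$ satisfies $m_Q\ge\Pi(T)$ for some cube $T\subset3Q\cap\Sigma$ lying $a+b$ levels below it. Each $T$ is used at most $3^d$ times. Thus
$$n^2B_n\le C\int_\Sigma\ \sum_{T:\,x\in T\subset\Sigma}|T|^{\beta-1}e^{-\kappa n\Pi(T)}\,dx .$$

We use the argument behind the minimal function inequality of Cruz-Uribe and Neugebauer (1995). Put $g=\pi^{(1-\beta)/2}1_\Sigma$, so that $\int g^2=J$. For $x\in T\subset\Sigma$, Jensen's inequality gives
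$$\frac{\Pi(T)}{|T|}\ge\frac1{|T|}\int_T\pi\ \ge\ z(x):=(\mathcal Mg(x))^{-2/(\beta-1)}.$$
The inner sum is therefore at most $C(nz(x))^{1-\beta}=Cn^{1-\beta}(\mathcal Mg(x))^2$. Doob's inequality $\int(\mathcal Mg)^2\le4\int g^2$ finishes the proof. $\square$

### Proof of Lemma 5

*Part 1.* Write
$$W(\eta)=\int\sum_j|Q_j(x)|^{\beta-1}\,\Pi(Q_j(x))^2\,1\{\Pi(3Q_j(x))\le\eta\}\,dx.\tag{7}$$
For almost every $x$, $2^{jd}\Pi(Q_j(x))\to\pi(x)$ and $2^{jd}\Pi(3Q_j(x))\to3^d\pi(x)$. If $\pi(x)>0$, take the first $j$ with $2\cdot3^d\pi(x)2^{-jd}\le\eta$. For small $\eta$,
$$\Pi(3Q_j(x))\le\eta,\qquad \Pi(Q_j(x))\ge c\eta,\qquad |Q_j(x)|\asymp\eta/\pi(x).$$
This term of (7) is at least $c\eta^{1+\beta}\pi(x)^{1-\beta}$. Apply Fatou's lemma.

*Part 2.* Suppose $W(\eta)\le A\eta^{1+\beta}$ for all $\eta>0$. In this part, constants may also depend on $A$ and $\Pi$. Let $S(x,r)$ be the open ball in the maximum norm, and put $\tau=\alpha/d-1>0$ and $p=\alpha/\tau$.

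We first show, by De Giorgi's iteration, that
$$\Pi(S(x,r))\ge cr^p\qquad(x\in\Sigma,\ 0<r\le1).\tag{8}$$
For $0<s<r$, choose a dyadic side length $\ell\in((r-s)/4,(r-s)/2]$. At most $C\ell^{-d}$ cubes of this side meet $S(x,s)$, and their triples lie in $S(x,r)$. By Cauchy–Schwarz,
$$\Pi(S(x,s))^2\le C\ell^{-d-d\beta}\,W\big(\Pi(S(x,r))\big).$$
Consequently $\Pi(S(x,s))\le C(r-s)^{-\alpha}\Pi(S(x,r))^{1+\tau}$.

The numbers $y_k=\Pi\big(S(x,r(1+2^{-k})/2)\big)$ therefore satisfy
$$y_{k+1}\le C_1r^{-\alpha}2^{k\alpha}y_k^{1+\tau}.$$
If $C_1r^{-\alpha}y_0^\tau\le2^{-p}$, induction gives $y_k\le2^{-kp}y_0$. Then $\Pi(S(x,r/2))=0$, contradicting $x\in\Sigma$. This proves (8).

Now suppose that $\pi=0$ on a subset of $\Sigma$ of positive Lebesgue measure. Write $S_j(x)=S(x,2^{-j})$. By differentiation of measures and Egorov's theorem, there is a bounded $Z\subset\Sigma$ with $|Z|>0$ on which $2^{jd}\Pi(S_j(x))\to0$ uniformly.

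Let $q$ be a large integer. For $x\in Z$, (8) gives
$$\prod_{j=q+1}^{2q}\frac{\Pi(S_{j-2}(x))}{\Pi(S_j(x))}\le\Pi(S_{2q}(x))^{-2}\le2^{5pq}.$$
Every factor is at least $1$, so at least $q/2$ factors are at most $2^{10p}$. For each such $j$, select a cube $Q$ of greatest mass among the $3^d$ cubes of level $j$ in $3Q_j(x)$. Then $\Pi(Q)\ge3^{-d}\Pi(S_j(x))$ and $x\in3Q\subset S_{j-2}(x)$. Hence
$$\Pi(Q)\ge c\,\Pi(3Q),\qquad c2^{-2pq}\le\Pi(3Q)\le\epsilon_q|Q|,\tag{9}$$
where $\epsilon_q\to0$ does not depend on $x$ or $j$.

Every $x\in Z$ lies in the triples of at least $q/2$ selected cubes. The volumes of the distinct selected cubes therefore sum to at least $3^{-d}q|Z|/2$. By (9), their values $\Pi(3Q)$ fall into at most $Cq$ dyadic ranges $(\eta/2,\eta]$. So for some $\eta$, the selected cubes in that range have volumes summing to at least a constant $c>0$ independent of $q$.

Each of these cubes has $\Pi(Q)\ge c\eta$ and $|Q|\ge\eta/(2\epsilon_q)$. Thus
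$$A\eta^{1+\beta}\ge W(\eta)\ge c\,\eta^2(\eta/\epsilon_q)^{\beta-1}.$$
Since $\beta>1$ and $\epsilon_q\to0$, this is impossible for large $q$. $\square$

### Proof of Theorem 3

For $\beta<1$, both $H$ and $J=J_+>0$ are finite, so Lemmas 3, 4(1) and 5(1) give the result.

Let $\beta\ge1$ and let $n$ be large. Put $L=\sqrt{\log n}$ and $z=n\pi(x)$, and define $w$ and $\rho$ by
$$w=zL^{-d}=\exp\big((\rho^2-|x|^2)/2\big).$$
Then $\rho\sim\sqrt2L$. We must show that $n^2\mathbb E_Xe_n^2$ has order $L^d$ if $\beta=1$, and order $L^{2d-2-d\beta}$ if $\beta>1$.

*Lower bound.* If $|x|\le\rho$, then $z\ge L^d$, and $\pi$ varies by a bounded factor within distance $C/L$ of $x$. So some dyadic $Q\ni x$ has $|Q|\asymp1/z$, $\Pi(3Q)\le1/(4Kn)$ and $\Pi(Q)\ge c/n$. By (7) and Lemma 3(1),
$$n^2\mathbb E_Xe_n^2\ge c\int_{|x|\le\rho}z^{1-\beta}dx .$$
For $\beta=1$ this is at least $cL^d$. For $\beta>1$, restrict to the shell $\rho-1/\rho\le|x|\le\rho$. It has volume of order $L^{d-2}$, and $z\asymp L^d$ there, which gives the required bound.

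*Upper bound.* Here $a=1$. Given $Q$ of side $\ell$, define a cube $R\subset3Q$ of side $\ell/2$ coordinate by coordinate. Replace an edge $[k\ell,(k+1)\ell)$ by $[(k-1)\ell,(k-\frac12)\ell)$ if $k\ge0$, and by $[(k+\frac32)\ell,(k+2)\ell)$ if $k<0$.

For $x\in Q$ and $y\in R$, each coordinate satisfies $x_i^2-y_i^2\ge\ell|x_i|/2-2$. Hence $m_Q\ge c\ell^de^{\ell|x|/4}\pi(x)$. Using $\min\{\Pi(Q),1/n\}^2\le\Pi(Q)/n$, we obtain
$$n^2B_n\le\int z\,\psi\,dx,\qquad \psi(x)=\sum_{\ell=2^{-j}}\ell^{d\beta}\exp\big(-cz\ell^de^{\ell|x|/4}\big)\le C\min\{1,z^{-\beta}\}.$$
For $\beta=1$ the integral is at most $C\int\min\{z,1\}\,dx\le CL^d$.

Let $\beta>1$. On $|x|\le L$ we have $z\ge c\sqrt n$, so this region contributes $O(L^dn^{(1-\beta)/2})$, which is negligible. On $|x|>L$, substitute $s=L\ell$ to get
$$\psi\le L^{-d\beta}\sum_{s=L2^{-j}}s^{d\beta}\exp\big(-cws^de^{s/4}\big)\le CL^{-d\beta}\min\{w^{-\beta},w^{-1/2}\}.$$
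The first bound in the minimum drops the factor $e^{s/4}$, and the second uses $e^{-y}\le y^{-1/2}$. This region therefore contributes at most
$$CL^{d-d\beta}\int\min\{w^{1-\beta},w^{1/2}\}\,dx\le CL^{d-d\beta}\int_0^\infty y^{d/2-1}e^{-c|y-\rho^2|}dy\le CL^{2d-2-d\beta}.$$
Lemma 3(2) completes the proof. $\square$
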